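# Do Dimension and Accuracy Multiply? Tightness of Factorized Bounds for Approximation by Perceptron Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Functions of $d$ variables with unit variation with respect to half-spaces can be uniformly approximated by $n$ perceptrons within a constant times $d^{1/2}n^{-1/2}$. It is asked whether both factors are needed at the same time, and the answer is shown to be yes. For large $d$, all $n\le d^{\ln d/\ln\ln d}$, and $2\le p\le\infty$, the worst-case $\mathcal L^p$-error has exact order $(\min\{n,p,d\}/n)^{1/2}$, with absolute constants and no restriction on the weights. In this range, uniform accuracy $\varepsilon$ costs $d/\varepsilon^2$ units. For $n$ up to $\exp(cd^{1/3})$, the lower bound loses at most a factor of order $(\ln n)^{1/2}$. The uniform lower bound is extended to smooth targets approximated by arbitrary ridge functions. It also shows that random sampling is worst-case optimal for cubature over half-spaces, even among rules with free nodes and signed weights.**

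***Index Terms*—Factorized bounds, lower bounds, model complexity, perceptron networks, tractability, variation with respect to half-spaces.**

## I. Introduction

Decision rules depending on many variables are often replaced by linear combinations of simple computational units. When the inputs to be encountered are not known in advance, the replacement has to be accurate at all of them. Its cost, the number $n$ of units, then depends both on the input dimension $d$ and on the uniform accuracy $\varepsilon$.

Kainen, Kůrková, and Sanguineti [1] organized estimates of this cost around the *factorized form* $\xi(d)\kappa(n)$. For the unit ball in variation with respect to half-spaces, their Corollary 5(i), based on [2], bounds the uniform error of $n$ Heaviside perceptrons by $6\sqrt3\,d^{1/2}(\log n)^{1/2}n^{-1/2}$. Empirical-process arguments, as in [3], [4], remove the logarithm. So

$$
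n\le C\,d/\varepsilon^2 \tag{1}
$$

units suffice.

The discussion of tightness in [1, Sec. VII] concentrates on $\kappa(n)$. Here we ask whether the *product* is tight: must one pay for the dimension again at every level of accuracy? Each factor in (1) has its own explanation. A network with fewer than $d$ units is constant in some direction, and the exponent of $\varepsilon$ cannot be improved uniformly in $d$. These two facts would also be consistent with a cost such as $d/\varepsilon+1/\varepsilon^2$.

Earlier lower bounds do not decide between these possibilities. For fixed $d$, the exponent of $n$ was studied in [3], [5], and the rate $n^{-1/2-1/(2d)}$ was identified in [6], [7]; see also [8]. The constants there depend on $d$, and the lower bounds in [6], [8] constrain the output weights. Depth-separation results [9]–[11] track the dimension, but their targets have no approximations of polynomial size and so lie outside variation balls of polynomial radius. Comparing combinatorial dimensions does not help either. The fat-shattering dimension of the unit ball is $O(d/\varepsilon^2)$, while $n$ perceptrons have about $nd$ parameters, so $d$ cancels.

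There is related work on the dual problem of approximating a measure by finitely many points. The lower bound $d/\varepsilon^2$ in [12] concerns random samples. For freely chosen points, [13] gives $d/\varepsilon$ for the star discrepancy. For $\varepsilon$-nets with respect to half-spaces, the dimension was shown to enter multiplicatively in [14]. We have not found a lower bound matching (1) in which both the units and their coefficients are free.

We prove such a bound. For large $d$ and $n\le d^{\ln d/\ln\ln d}$, the worst-case error in $\mathcal L^p$, $2\le p\le\infty$, lies between two absolute multiples of

$$
\left(\frac{\min\{n,p,d\}}{n}\right)^{1/2}. \tag{2}
$$

This range eventually contains every polynomial in $d$, so it covers the network sizes relevant to tractability. The hard target is itself an average of at most $18n$ perceptrons. No choice of new units compresses it better, beyond a constant factor, than sampling its own units at random.

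The proof uses $q\approx d/2$ coordinates as switches, placed at widely separated scales. Each perceptron can respond to only one switch. The network therefore has to solve $q$ copies of a mean-approximation problem with about $n/q$ units for each, and the $q$ errors add.

To make that mean-approximation problem hard, we borrow four devices: polynomials that track parity on the central layers of the cube [15], random restrictions that remove wide terms [16], closures in expanding set systems [17], [18], and Taylor approximation under bounded independence [19].

Section II fixes notation and recalls the upper bound. Section III splits a network according to scales, and Section IV treats the resulting mean-approximation problem. The two are combined in Section V. Section VI deals with other computational units and with cubature, and Section VII describes what remains open.

## II. Worst-Case Errors for Balls in Variation With Respect to Half-Spaces

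Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise, and put

$$
H_d:=\{x\mapsto\vartheta(v\cdot x+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\}.
$$

By $\operatorname{span}_nH_d$ we denote the set of linear combinations of at most $n$ elements of $H_d$, with arbitrary real coefficients. Let $B_d:=\operatorname{conv}(H_d\cup-H_d)$. Its closure in a normed space $\mathcal X$ is the unit ball in *variation with respect to half-spaces*.

The *deviation* of $S$ from $T$ is

$$
\delta(S,T)_{\mathcal X}:=\sup_{f\in S}\inf_{F\in T}\|f-F\|_{\mathcal X}.
$$

It does not change when $S$ is replaced by its closure. We write $\mathcal M(\Omega)$ for the bounded measurable functions on $\Omega$ with the supremum norm.

*Definition 1:* For $2\le p<\infty$, let

$$
\delta_p(n,d):=\sup_\mu\ \delta(B_d,\operatorname{span}_nH_d)_{\mathcal L^p(\mu)},
$$

where $\mu$ ranges over the Borel probability measures on $\mathbb R^d$. Let

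$$
\delta_\infty(n,d):=\delta(B_d,\operatorname{span}_nH_d)_{\mathcal M(\mathbb R^d)}.
$$

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\asymp$ means equality up to such constants. We write $[m]:=\{1,\dots,m\}$, and $\mathbf 1[\cdot]$ is the indicator of a condition.

The next theorem is known (see [3], [4], [20]). We include the short argument to show that the constant is absolute.

*Theorem 1:* For all $n,d\ge1$ and $2\le p\le\infty$,

$$
\delta_p(n,d)\le C\left(\min\{n,p,d\}/n\right)^{1/2}.
$$

*Proof:* Write $f\in B_d$ as $\mathbb E(\epsilon g)$, where $(\epsilon,g)$ is a finitely supported random element of $\{\pm1\}\times H_d$. Let $F$ be the average of $n$ independent copies of $\epsilon g$.

For $p<\infty$, symmetrization and Khintchine's inequality give $\mathbb E|f(x)-F(x)|^p\le(2\sqrt{p/n})^p$ at every $x$. Integration with respect to $\mu$ gives the bound $2\sqrt{p/n}$.

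For either sign, the sets $\{(\pm1,g)\mid g(x)=1\}$, $x\in\mathbb R^d$, form a class of VC-dimension at most $d+1$. For a class of VC-dimension $h\ge1$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{h/n}$ [21, Th. 8.3.23]. Hence $\mathbb E\sup_x|f(x)-F(x)|\le C\sqrt{d/n}$.

Finally, $F=0$ has error at most $1$. ■

## III. Perceptrons on Domains With Separated Scales

In this section, $q$ small coordinates are adjoined to a finite set $Y$. For most choices of their sizes, a network breaks into $q$ parts that share no units.

*Lemma 1:* Let $Y\subset\mathbb R^D$ be finite, $n,q\ge1$, and $\eta>0$. There is a nonempty finite set $\Gamma\subset(0,\eta)^q$ with the following property. For every $F\in\operatorname{span}_nH_{D+q}$, at least half of the vectors $\rho\in\Gamma$ admit a representation

$$
F(y,\rho_1s_1,\dots,\rho_qs_q)=F_0(y)+\sum_{i=1}^q s_iF_i(y),
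\qquad y\in Y,\ s\in\{\pm1\}^q. \tag{3}
$$

Here, for $i\ge1$, $F_i$ is a linear combination of $n_i$ functions $\mathbf 1[a(y)=0]$ with $a$ affine, and $n_1+\dots+n_q\le n$.

*Proof:* As $Y$ is finite, there is $K\ge2q$ such that, whenever $y\in Y$ lies in the affine hull of $Y'\subseteq Y$, it is an affine combination of points of $Y'$ whose coefficients have absolute sum at most $K$. Put

$$
A:=2nq(|Y|+q),\qquad \Gamma:=\{\eta K^{-3},\eta K^{-6},\dots,\eta K^{-3A}\}^q.
$$

Each unit of $F$ has the form $\vartheta(L(y)+\sum_iv_ix_i)$ with $L$ affine. Call $\rho$ *good* if, for every unit and every $i$ with $v_i\ne0$, the interval

$$
\left[\,|v_i|\rho_i/K,\ K|v_i|\rho_i\,\right]
$$

contains none of the numbers $|L(y)|$, $y\in Y$, and none of the numbers $|v_j|\rho_j$, $j\ne i$.

The $A$ possible values of $\rho_i$ give disjoint intervals. With the other coordinates of $\rho$ fixed, each listed number therefore excludes at most one value of $\rho_i$. So the proportion of vectors that are not good is at most $nq(|Y|+q)/A=1/2$.

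Fix a good $\rho$ and a unit. If all $v_i$ vanish, the unit contributes only to $F_0$. Otherwise, let $i$ maximize $\lambda:=|v_i|\rho_i$. Then $|v_j|\rho_j<\lambda/K$ for $j\ne i$. Put

$$
Y':=\{y\in Y\mid |L(y)|<\lambda/K\}.
$$

For $y\in Y'$, the terms other than $v_i\rho_is_i$ have absolute sum at most $q\lambda/K\le\lambda/2$. So the unit equals $(1+s_i\operatorname{sgn}v_i)/2$ there.

For $y\in Y\setminus Y'$, we have $|L(y)|>K\lambda\ge2\lambda$, while $\sum_j|v_j|\rho_j\le3\lambda/2$. So the unit equals $\vartheta(L(y))$ there.

Thus the unit is a function of $y$ plus $\frac12(\operatorname{sgn}v_i)\,s_i\,\mathbf 1[y\in Y']$.

If $y\in Y$ lies in the affine hull of $Y'$, then $|L(y)|<\lambda$ by the choice of $K$, which forces $y\in Y'$. Consequently, a generic affine function $a$ vanishing on $Y'$ has no other zero in $Y$. (We allow $a\equiv0$, and take $a\equiv1$ if $Y'=\emptyset$.) Grouping the units by their index $i$ gives (3). ■

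The representation (3) is exact, so the size of the output weights plays no role.

## IV. Functions That Are Hard to Approximate in the Mean

In this section, we construct averages of $M$ functions that cannot be approximated much better than $M^{-1/2}$ when only a small fraction of $M$ terms is allowed.

For subsets $S_1,\dots,S_M$ of $[m]$ and $I\subseteq[M]$, let $\partial I$ be the set of elements that belong to exactly one $S_j$ with $j\in I$. The following is a standard expander construction (cf. [17]).

*Lemma 2:* Let $J\ge2$ be an integer, $\ell$ a positive multiple of $8$, $m:=2^9J^2\ell$, and $2M\le J^{\ell/8}$. There are $\ell$-element sets $S_1,\dots,S_M\subseteq[m]$ such that

$$
|\partial I|\ge\tfrac34\,\ell\,|I|\qquad\text{whenever }|I|\le2J. \tag{4}
$$

*Proof:* Divide $[m]$ into $\ell$ groups of size $2^9J^2$. Form each $S_j$ by choosing one element from every group, uniformly and independently.

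Fix $I$ with $|I|=i\le2J$ and reveal its $\ell i$ choices in order. Each repeats an earlier choice with conditional probability at most $2^{-8}/J$. The probability of at least $\ell i/8$ repetitions is therefore at most

$$
2^{\ell i}(2^{-8}/J)^{\ell i/8}=J^{-\ell i/8}\le(2M)^{-i}.
$$

Summing over nonempty $I$ gives at most $\sum_{i=1}^{2J}2^{-i}<1$. When there are fewer than $\ell i/8$ repetitions, fewer than $\ell i/4$ choices fall on elements chosen more than once. This gives (4). ■

Let $z$ be uniform on $\{\pm1\}^m$ and put $\chi_S(z):=\prod_{a\in S}z_a$. Independently of $z$, let $R\subseteq[m]$ contain each element independently with probability $1/\ell$. In the next lemma, norms refer to the distribution of $(R,z)$.

*Lemma 3:* Let $S_1,\dots,S_M$ be as in Lemma 2, with $M\le e^{3J/4}$, and put $\tau:=(2^J/J!)^{1/2}$. Suppose that $h_j(z)$ depends only on the coordinates in $S_j$ and that $\mathbb E(h_j\chi_{S_j})=\beta>0$ for all $j$. Let $T_1,\dots,T_\nu\subseteq[m]$ be arbitrary, and let $\phi_u(z)$ be any real function depending only on the coordinates in $T_u$. Then

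$$
G(R,z):=\frac1M\sum_{j=1}^M\mathbf 1[S_j\cap R=\emptyset]\,h_j(z)-\sum_{u=1}^{\nu}\mathbf 1[T_u\cap R=\emptyset]\,\phi_u(z)
$$

satisfies

$$
\|G\|_1+\tau\|G\|_2\ \ge\ \frac{\beta}{\sqrt M}\left(\frac18-\frac{\nu}{2M}-\tau\right). \tag{5}
$$

*Proof:* (i) *Each approximating term affects at most one index on average.* For $T\subseteq[m]$, let $\operatorname{cl}T$ be the union of all $I\subseteq[M]$ with $|I|\le J$ and $\partial I\subseteq T$.

Suppose that $|T|\le\frac34\ell J$. If $I$ and $I'$ are two such sets, then $\partial(I\cup I')\subseteq\partial I\cup\partial I'\subseteq T$, and (4) gives $|I\cup I'|\le4|T|/(3\ell)\le J$. The family is thus closed under unions, and

$$
|\operatorname{cl}T|\le\frac{4|T|}{3\ell}.
$$

In particular, $\operatorname{cl}S_j=\{j\}$.

For every $T$, we have

$$
\mathbb P(T\cap R=\emptyset)\,|\operatorname{cl}T|\le e^{-|T|/\ell}\,|\operatorname{cl}T|\le1. \tag{6}
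$$

For $|T|\le\frac34\ell J$ this follows from $\frac43te^{-t}\le1$, and otherwise from $Me^{-3J/4}\le1$.

Let $W=W(R)$ consist of the indices $j$ such that $S_j\cap R=\emptyset$ and $j\notin\operatorname{cl}T_u$ for every $u$ with $T_u\cap R=\emptyset$. Put $\omega:=|W|/M$. By (6),

$$
\mathbb E_R\,\omega\ge(1-1/\ell)^\ell-\nu/M\ge\tfrac14-\nu/M. \tag{7}
$$

(ii) *A test function.* Fix $R$ and set

$$
X:=M^{-1/2}\sum_{j\in W}\chi_{S_j}.
$$

For $I\subseteq[M]$, let $S_I$ be the symmetric difference of the sets $S_j$, $j\in I$. Then $\prod_{j\in I}\chi_{S_j}=\chi_{S_I}$ and $\partial I\subseteq S_I$. By (4), $S_I\ne\emptyset$ for $1\le|I|\le2J$. So the moments of $X$ up to order $2J$ are those of a sum of independent signs:

$$
\mathbb E_zX^2=\omega\le1,\qquad \mathbb E_zX^4\le3\omega^2,\qquad \mathbb E_zX^{2J}\le(2J-1)!!\le2^JJ!.
$$

Let $Q$ be the Taylor polynomial of the sine function of order $J-1$ at zero. Since $|\sin t-Q(t)|\le|t|^J/J!$,

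$$
\left(\mathbb E_z|\sin X-Q(X)|^2\right)^{1/2}\le\tau. \tag{8}
$$

Together with $t\sin t\ge t^2-t^4/6$, this gives

$$
\mathbb E_z[XQ(X)]\ge\omega/2-\tau. \tag{9}
$$

(iii) *Orthogonality.* As $Q$ is odd, $Q(X)=\sum_Ic_I\chi_{S_I}$, where $I$ runs over the subsets of $W$ of odd size less than $J$. By (4), these characters are distinct.

If $T_u\cap R=\emptyset$, none of these $S_I$ is contained in $T_u$. Otherwise the nonempty set $I\subseteq W$ would lie in $\operatorname{cl}T_u$. Hence $\phi_u$ is orthogonal to $Q(X)$.

Similarly, $S_I\subseteq S_j$ implies $I=\{j\}$. Hence $\mathbb E_z[h_jQ(X)]$ equals $\beta c_{\{j\}}$ for $j\in W$ and vanishes for $j\notin W$. Therefore

$$
\mathbb E_z[G\,Q(X)]=\frac\beta M\sum_{j\in W}c_{\{j\}}=\frac{\beta}{\sqrt M}\,\mathbb E_z[XQ(X)].
$$

By (8) and $|\sin X|\le1$, the left-hand side is at most $\mathbb E_z|G|+\tau(\mathbb E_zG^2)^{1/2}$. Now apply (9), average over $R$, and use (7) and Jensen's inequality. ■

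## V. Tightness of Approximation by Perceptron Networks

In this section, we realize the functions of Lemma 3 by hyperplane indicators and attach them to the switches of Lemma 1. Put

$$
\Lambda:=\ln(16n),\qquad \theta(n,d):=\min\left\{1,\ \frac{\ln d}{(\Lambda\ln\Lambda)^{1/2}}\right\}.
$$

*Theorem 2:* There are absolute constants $c,C_0>0$ with the following property. Let $n\ge1$, $d\ge C_0\Lambda^3$, and $2\le p\le\infty$. Then there exist a function

$$
f(x)=\frac1N\sum_{l=1}^N\vartheta(v_l\cdot x),\qquad N\le18n, \tag{10}
$$

and a probability measure $\mu$ on a finite subset of $\mathbb R^d$ avoiding the hyperplanes $v_l\cdot x=0$, such that every $F\in\operatorname{span}_nH_d$ satisfies

$$
\|f-F\|_{\mathcal L^p(\mu)}\ge c\,\theta(n,d)\left(\frac{\min\{n,p,d\}}n\right)^{1/2}.
$$

*Proof:* (i) *Parameters.* Set

$$
q:=\lfloor\min\{n,p,d/2\}\rfloor,\quad M:=\lceil8n/q\rceil,\quad J:=\lceil8\Lambda\rceil,\quad \ell:=8\lceil\Lambda/\ln J\rceil,\quad m:=2^9J^2\ell.
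$$

Then $8n\le qM\le9n$ and $2M\le e^\Lambda\le J^{\ell/8}$. Also $M\le e^{3J/4}$. So Lemmas 2 and 3 apply, and we fix the sets $S_j$.

Since $J\ge8e$, we have $\tau^2\le(2e/J)^J\le4^{-J}\le(16n)^{-8}$. In particular,

$$
\tau\sqrt q\le1/32. \tag{11}
$$

Moreover, $\ell\le C\Lambda/\ln\Lambda$ and $m\le C\Lambda^3$. Choose $C_0$ so that $d\ge2(m+1)$, and put

$$
k:=\left\lfloor\frac{\ln(d/2)}{\ln(m+1)}\right\rfloor\ge\max\left\{1,\ \frac{c\ln d}{\ln\Lambda}\right\}.
$$

Let $\mathcal U$ be the family of subsets of $[m]$ with at most $k$ elements. Then $|\mathcal U|\le(m+1)^k\le d/2$. We may therefore work in $\mathbb R^{\mathcal U}\times\mathbb R^q$, regarded as a coordinate subspace of $\mathbb R^d$.

(ii) *Hyperplanes correlated with parities.* For $w\in\mathbb R^{\mathcal U}$, put

$$
P_w(z):=\sum_{U\in\mathcal U}w_U\chi_U(z),\qquad T(w):=\bigcup_{w_U\ne0}U.
$$

Define $w_j$ by the following identity on $\{\pm1\}^m$:

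$$
P_{w_j}(z)=\prod_{b=0}^{k-1}\Big(\sum_{a\in S_j}z_a-4b\Big).
$$

Let $h_j:=\mathbf 1[P_{w_j}=0]$. Since $4$ divides $\ell$, at every zero of $P_{w_j}$ an even number of the coordinates in $S_j$ equal $-1$. Thus

$$
\beta:=\mathbb E(h_j\chi_{S_j})=\sum_{b=0}^{k-1}2^{-\ell}\binom{\ell}{\ell/2+2b}.
$$

By Stirling's formula, every term with $b\le\sqrt\ell/4$ is at least $c/\sqrt\ell$. Hence

$$
\beta\ge c\min\{1,k/\sqrt\ell\}\ge c\,\theta(n,d). \tag{12}
$$

Clearly $T(w_j)\subseteq S_j$, and $\beta\ne0$ forces $T(w_j)=S_j$.

(iii) *The measure and the target.* Let $(R,z)$ be distributed as in Section IV. Let $t$ be uniform on $[K]^{\mathcal U}$, where $K:=2(n+M)4^m$. Define $y=y(R,t,z)\in\mathbb R^{\mathcal U}$ by

$$
y_U:=\begin{cases}\chi_U(z),&U\cap R=\emptyset,\\ t_U,&U\cap R\ne\emptyset.\end{cases}
$$

Let $Y$ be the finite set of possible values of $y$. As $y_\emptyset=1$, every affine function agrees on $Y$ with a linear one.

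Choose $\eta>0$ smaller than all nonzero values $|w_j\cdot y|$, $y\in Y$, and take $\Gamma$ from Lemma 1. Let $\rho$ be uniform on $\Gamma$ and $s$ uniform on $\{\pm1\}^q$, with $R,t,z,\rho,s$ independent. Let $\mu$ be the distribution of

$$
(y(R,t,z),\rho_1s_1,\dots,\rho_qs_q).
$$

The target is

$$
f(y,x):=\frac1{2qM}\sum_{i=1}^q\sum_{j=1}^M\big(\vartheta(x_i+w_j\cdot y)+\vartheta(x_i-w_j\cdot y)\big).
$$

It has the form (10) with $N=2qM\le18n$. By the choice of $\eta$, none of the arguments of $\vartheta$ vanishes on the support of $\mu$, and there

$$
f=\frac12+\frac1{2q}\sum_{i=1}^qs_i\,g(y),\qquad g(y):=\frac1M\sum_{j=1}^M\mathbf 1[w_j\cdot y=0]. \tag{13}
$$

(iv) *Reduction to Lemma 3.* Let $F\in\operatorname{span}_nH_d$. With probability at least $1/2$, the vector $\rho$ admits the representation (3). Fix such a $\rho$ and such a representation. Then $g,F_1,\dots,F_q$ involve at most $n+M$ indicators $\mathbf 1[w\cdot y=0]$, and their vectors $w$ do not depend on $(R,t,z)$.

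For fixed $w,R,z$ with $T(w)\cap R\ne\emptyset$, the quantity $w\cdot y(R,t,z)$ is a nonconstant affine function of $t$. It vanishes with probability at most $1/K$. There are $4^m$ pairs $(R,z)$. So, with probability at least $1/2$, the vector $t$ satisfies

$$
\mathbf 1[w\cdot y(R,t,z)=0]=\mathbf 1[T(w)\cap R=\emptyset]\;\mathbf 1[P_w(z)=0] \tag{14}
$$

for all these $w$ and all $(R,z)$. Fix such a $t$. Until the last step, norms refer to the remaining variables $(R,z,s)$.

By (3), (13), and (14),

$$
f-F=E_0(R,z)+\sum_{i=1}^qs_iE_i(R,z),
$$

where, for $i\ge1$, the function $2qE_i=g-2qF_i$ has the form considered in Lemma 3 with $\nu=n_i$. Summing (5) over $i$ and using $\sum_in_i\le n\le qM/8$ and (11), we obtain

$$
\sum_{i=1}^q\big(\|E_i\|_1+\tau\|E_i\|_2\big)\ge\frac{\beta}{2\sqrt M}\left(\frac18-\frac1{16}-\frac1{32}\right)=\frac{\beta}{64\sqrt M}. \tag{15}
$$

(v) *The errors add.* For each $(R,z)$, some $s$ gives $|f-F|=\sum_{i=0}^q|E_i|$. This $s$ has probability $2^{-q}$, and $q\le p$. Hence

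$$
\sum_{i=1}^q\|E_i\|_1\le2^{q/p}\|f-F\|_p\le2\|f-F\|_p.
$$

Orthogonality of the signs gives

$$
\sum_{i=1}^q\|E_i\|_2\le\sqrt q\,\|f-F\|_2\le\sqrt q\,\|f-F\|_p.
$$

So (11) and (15) imply $\|f-F\|_p\ge\beta/(192\sqrt M)$.

This holds for a set of pairs $(\rho,t)$ of probability at least $1/4$. As $4^{-1/p}\ge1/2$,

$$
\|f-F\|_{\mathcal L^p(\mu)}\ge\frac{\beta}{384\sqrt M}.
$$

The theorem follows from (12), $M\le9n/q$, and $q\ge\min\{n,p,d\}/4$. ■

The factor $\theta(n,d)$ is at least $\Lambda^{-1/2}$ throughout the range of Theorem 2. It is bounded below by a constant for networks of the following sizes.

*Definition 2:* A pair $(n,d)$ is *moderate* if $d\ge d_0$ and $n\le d^{\ln d/\ln\ln d}$, where $d_0$ is a sufficiently large absolute constant.

For a moderate pair, and also after $n$ is replaced by $2n+1$, we have $\Lambda\le2(\ln d)^2/\ln\ln d$ and $\ln\Lambda\le2\ln\ln d$. So Theorem 2 applies with $\theta\ge1/2$.

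*Corollary 1:* Let $(n,d)$ be moderate and $2\le p\le\infty$. Then

$$
\delta_p(n,d)\asymp\left(\min\{n,p,d\}/n\right)^{1/2}.
$$

For $p=\infty$, the same order holds in $\mathcal M(\Omega_d)$ for every measurable $\Omega_d\subseteq\mathbb R^d$ with nonempty interior.

*Proof:* Combine Theorems 1 and 2. For the last statement, an invertible affine map moves the finite support of $\mu$ into $\Omega_d$ and preserves $H_d$. ■

The next corollary restates this in terms of model complexity and includes the scale $r_d$ of the targets.

*Corollary 2:* There is an absolute $\varepsilon_0>0$ with the following property. Let $d\ge d_0$ and

$$
d^{-\ln d/(4\ln\ln d)}\le\varepsilon/r_d\le\varepsilon_0.
$$

Then the least $n$ for which $\delta(r_dB_d,\operatorname{span}_nH_d)_{\mathcal M(\mathbb R^d)}\le\varepsilon$ satisfies

$$
n\asymp d\,r_d^2/\varepsilon^2.
$$

*Proof:* By homogeneity, assume $r_d=1$. Theorem 1 gives the upper bound. Let $c\le1$ be the lower constant in Corollary 1, and put $\varepsilon_0:=c/2$ and $n:=\lfloor c^2d/(4\varepsilon^2)\rfloor$. Then $n\ge d$ and $(n,d)$ is moderate. So $\delta_\infty(n,d)\ge c\sqrt{d/n}\ge2\varepsilon$. ■

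In particular, a bound on the model complexity of the unit ball of the form $d\,\varphi(\varepsilon)+\psi(\varepsilon)$ requires $\varphi(\varepsilon)\ge c/\varepsilon^2$ for all $\varepsilon\le\varepsilon_0$, however large $\psi$ is.

## VI. Tightness for Other Computational Units and for Cubature

On the whole space, the uniform lower bound survives both smoothing the target and enlarging the dictionary. A *sigmoid* here is a bounded function $\sigma:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.

*Theorem 3:* Let $(n,d)$ be moderate, $n\ge d$, and $\sigma$ a sigmoid. There is a function

$$
f_\sigma(x)=\frac1N\sum_{l=1}^N\sigma(v_l\cdot x),\qquad N\le54n,
$$

such that, for all $a_1,\dots,a_n\in\mathbb R^d$ and all locally bounded $g_1,\dots,g_n:\mathbb R\to\mathbb R$,

$$
\sup_{x\in\mathbb R^d}\Big|f_\sigma(x)-\sum_{u=1}^ng_u(a_u\cdot x)\Big|\ge c\,(d/n)^{1/2}.
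$$

*Proof:* Take $f$, $\mu$, and the vectors $v_l$ from Theorem 2, with $p=\infty$ and $2n+1$ in place of $n$. Let $F$ be the sum of ridge functions, and suppose that $\varepsilon:=\sup|f_\sigma-F|$ is finite. Then $F$ is bounded. After merging terms, $F$ is a constant plus $\nu\le n$ ridge functions with nonzero, pairwise nonparallel directions.

We first reduce to bounded profiles. Fix $u$ and $h\in\mathbb R$. Choose vectors $b_1,\dots,b_\nu$ with $a_u\cdot b_j=h$ for all $j$ and $a_j\cdot b_j=0$ for $j\ne u$. Successive differences of $F$ along these vectors remove all terms except the $u$th. Thus the $\nu$th differences of $g_u$ satisfy

$$
|\Delta_h^\nu g_u|\le2^\nu\sup|F|.
$$

By Whitney's theorem [22], a bounded function $g$ on a compact interval is uniformly within $C_\nu\sup|\Delta_h^\nu g|$ of a polynomial of degree less than $\nu$, where $C_\nu$ depends only on $\nu$. Apply this to $g_u$ on $[-A,A]$ and let $A\to\infty$. The polynomials are uniformly bounded on $[-1,1]$, so a subsequence converges. Hence $g_u$ is a polynomial plus a function bounded on $\mathbb R$.

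The polynomial parts add up to a bounded polynomial on $\mathbb R^d$, which is a constant. We may therefore assume that every $g_u$ is bounded.

Let $\operatorname{LIM}$ be a Banach limit: a positive, translation-invariant linear functional on the bounded functions of $t\in\mathbb R$ that extends the limit as $t\to+\infty$. The value $\operatorname{LIM}_t\,g_u(e^t\,a_u\cdot x)$ depends only on the sign of $a_u\cdot x$. It is thus a linear combination of $1$, $\vartheta(a_u\cdot x)$, and $\vartheta(-a_u\cdot x)$. Consequently,

$$
\bar F(x):=\operatorname{LIM}_tF(e^tx)
$$

belongs to $\operatorname{span}_{2n+1}H_d$. On the support of $\mu$, we have $f_\sigma(e^tx)\to f(x)$, so $|f-\bar F|\le\varepsilon$ there. Theorem 2 completes the proof. ■

A continuous nondecreasing sigmoid is a uniform limit of convex combinations of translates of $\vartheta$. For such $\sigma$, the target $f_\sigma$ has variation at most $1$ with respect to half-spaces. For the logistic sigmoid it is also real-analytic. The approximating networks may mix logistic, rectified linear, trigonometric, and Heaviside units.

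Exchanging the roles of inputs and weights gives a statement about numerical integration.

*Corollary 3:* Let $(n,d)$ be moderate and $n\ge d$. There is a finitely supported probability measure $P$ on $\mathbb R^d$ such that, for all nodes $a_1,\dots,a_n\in\mathbb R^d$ and all real weights $c_1,\dots,c_n$, some closed half-space $H$ satisfies

$$
\Big|P(H)-\sum_{u=1}^nc_u\mathbf 1[a_u\in H]\Big|\ge c\,(d/n)^{1/2}.
$$

*Proof:* Apply Theorem 2 with $p=\infty$, and let $P$ be uniform on the vectors $v_l$ in (10). For $H=\{v\mid v\cdot x\ge0\}$, the left-hand side equals $|f(x)-\sum_uc_u\vartheta(a_u\cdot x)|$. ■

For every $P$, independent samples with equal weights achieve expected error $C(d/n)^{1/2}$ over all half-spaces [21]. Table I collects the orders obtained.

**TABLE I**
*Worst-case errors for moderate pairs $(n,d)$ with $n\ge d$*

| Targets | Error measured in | Approximating set | Bound from [1] | Exact order |
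|---|---|---|---|---|
| $B_d$ | $\mathcal M(\Omega_d)$, nonempty interior | $\operatorname{span}_nH_d$ | $6\sqrt3\,(d\log n/n)^{1/2}$ | $(d/n)^{1/2}$ |
| $B_d$ | $\mathcal L^p(\mu)$, worst $\mu$, $2\le p<\infty$ | $\operatorname{span}_nH_d$ | $4n^{-1/p}$ | $(\min\{p,d\}/n)^{1/2}$ |
| $B_d$ | supremum on $\mathbb R^d$ | sums of $n$ locally bounded ridge functions | none stated | $(d/n)^{1/2}$ |
| probability measures | supremum over half-spaces | $n$ free nodes with real weights | none stated | $(d/n)^{1/2}$ |

## VII. Remarks

Some upper restriction on $n$ is necessary in Corollary 1, since for fixed $d$ the uniform error eventually decreases faster than $n^{-1/2}$ [7]. We have not located the transition. Between $d^{\ln d/\ln\ln d}$ and $\exp(cd^{1/3})$, our upper and lower bounds differ by the factor $\theta(n,d)$. Its only source is (12), where a polynomial of degree $k$ selects $k$ of the roughly $\sqrt\ell$ central layers of the cube. For larger $n$, Theorem 2 gives no information.

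The lower bounds concern worst-case targets and, for finite $p$, worst-case measures. The construction needs inputs at widely separated scales. It therefore does not determine the uniform error on the Boolean cube, or for a prescribed target such as the Gaussian. The numerical constants, including $d_0$, have not been optimized.

Finally, (2) shows how dependence on dimension enters as the error criterion becomes stricter. An $\mathcal L^p$-norm detects events of probability $2^{-p}$, and so detects the alignment of about $p$ switches, while the input space has room for about $d$ of them. Each switch needs its own share of the units. The factor $\xi(d)$ accordingly grows from a constant in $\mathcal L^2$ to $d^{1/2}$ in the supremum norm.
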